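# EXACT REDUCTION OF THE DESIGN CENTERING, TOLERANCING AND TUNING PROBLEM TO MAX-MIN FORM, FOR SMOOTH DATA ON BOXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The design centering, tolerancing and tuning problem $P_g$ has the constraint function $\psi(x)=\max_\omega\min_\tau\max_j\zeta^j(x,\omega,\tau)$. Polak and Sangiovanni-Vincentelli studied a simplified problem $P$, in which the innermost maximum is absent. It is shown that, for $C^\infty$ data and variables ranging over boxes, the two problems have the same constraint functions, provided that the dimensions of $\omega$ and $\tau$ may increase. More generally, for any number of design variables, every finite alternation of maxima and minima of $C^\infty$ functions over boxes equals a single max-min of one $C^\infty$ function over boxes. The functions so obtained are exactly the continuous selections of critical values of $C^\infty$ families on boxes. The proof constructs an exact penalty from tests at infinitely many scales and encodes all their variables in finitely many. The result is an existence theorem; no gain in computational efficiency is claimed.

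## 1. Introduction

A design with tolerances and tuning is acceptable if every manufacturing outcome can be trimmed to meet all specifications. Starting from the model of Bandler, Liu and Tromp [2], Polak and Sangiovanni-Vincentelli [1] expressed this requirement as

$$\max_{\omega\in\Omega}\ \min_{\tau\in T}\ \max_{1\le j\le \ell}\ \zeta^j(x,\omega,\tau)\le 0. \tag{1.1}$$

The same constraint is basic in process design [3]. The theory and algorithm of [1] do not treat the resulting problem $P_g$. They treat the problem $P$, whose constraint is

$$\max_{\omega\in\Omega}\ \min_{\tau\in T}\ \zeta(x,\omega,\tau)\le 0, \tag{1.2}$$

and which is presented there as a step towards $P_g$.

Is $P$ really less general than $P_g$? We ask for equality of the constraint functions, which is much more than equality of the feasible sets. Replacing the innermost maximum by a smooth penalty preserves the feasible set, but it loses strict feasibility and the margin by which specifications are met. Nor can the last two operations in (1.1) be interchanged. We have not found this question in the literature.

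The closest results are the following. A function with Lipschitz constant $L$ satisfies

$$\psi(x)=\max_y\ \min_{\tau\in[-1,1]^n}\ \{\psi(y)+L\langle\tau,x-y\rangle\}. \tag{1.3}$$

Formulas of this kind were used by Evans [4], but their data are no smoother than $\psi$. For analytic data, Hironaka's uniformization theorem [5] parametrizes the graph of $\psi$ by a compact analytic manifold, and (1.3) can then be used. That theorem has no $C^\infty$ counterpart. Max-min representations with finite index sets exist for piecewise affine functions [6, 7], while the polynomial analogue, the Pierce–Birkhoff conjecture, has recently been disproved [8]. Matov [9] classified minimax functions of generic smooth families up to topological equivalence. Bolte et al. [10] showed that $C^\infty$ bilevel programs have essentially arbitrary lower semicontinuous value functions. Smooth max-min functions form a much smaller class, which does not contain all $C^1$ functions (Example 3.1).

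We show that for $C^\infty$ data on boxes the answer is no, in every dimension and without convexity or genericity assumptions. Any finite number of manufacturing and tuning stages also reduces to (1.2).

In Section 2, we state the theorem and its consequences. In Section 3, we study continuous selections of critical values, using Yomdin's polynomial approximation method [11] and the Yomdin–Gromov lemma with the bounds of Binyamini and Novikov [12]. In Section 4, we construct the reduction. In Section 5, we treat finite differentiability, which is the setting of [1] and is much easier. The flat Cantor set parametrizations used there and in Appendix 2 follow Kaufman [13] and Bates and Norton [14].

## 2. Formulation of the Reduction Problem

Let $I=[-1,1]$. After rescaling, every box is a cube $I^n$. *Smooth* means $C^\infty$ up to the boundary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $C^r$ norm.

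**Definition 2.1.** A continuous function $\psi:I^n\to\mathbb R$ is a *critical branch* if there is a smooth $D:I^n\times I^q\to\mathbb R$, called a *generator*, such that for every $x$ the set

$$A(x)\triangleq\{p\in I^q\mid D(x,p)=\psi(x),\ \nabla_pD(x,p)=0\} \tag{2.1}$$

is nonempty.

**Theorem 2.1.** For every $n\ge1$ and $\psi:I^n\to\mathbb R$, the following are equivalent.

(a) For some $m,k$ and some smooth $\zeta$,
$$\psi(x)=\max_{\omega\in I^m}\ \min_{\tau\in I^k}\ \zeta(x,\omega,\tau). \tag{2.2}$$

(b) $\psi$ is obtained from the maximum of finitely many smooth functions on $I^n\times I^s$ by maximizing or minimizing over each of the last $s$ variables, in any order.

(c) $\psi$ is a critical branch.

When (b) holds, $m$ and $k$ can be chosen to depend only on $n$ and $s$.

Clearly (a) implies (b). We prove (b) ⇒ (c) in Section 3 and (c) ⇒ (a) in Section 4.

**Corollary 2.1.** Suppose that the $\zeta^j$ are smooth and that $x,\omega,\tau$ range over boxes. Then $P_g$ is an instance of $P$ with smooth data, the same design variables, the same cost and the same constraint function. The new dimensions of $\omega$ and $\tau$ do not depend on the number of specifications. ∎

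**Corollary 2.2.** The class (2.2) is closed under negation and under continuous selection among finitely many members. It contains the optimal value function of $\min_y\{F(x,y)\mid G_i(x,y)\le0,\ 1\le i\le\ell\}$, provided that the data are smooth, the value is continuous on $I^n$, and it is attained at Kuhn–Tucker points that are uniformly bounded together with their multipliers.

*Proof.* If $D$ generates $\psi$, then $-D$ generates $-\psi$. A continuous selection among branches with generators $D_j$ is generated by $\sum_j\theta_j(t)D_j(x,p_j)$, where the $\theta_j$ have disjoint supports and each equals 1 on some interval. The optimal value is generated by $F+\sum_i\lambda_i^2G_i$. ∎

**Example 2.1.** Let $c(\cdot)$ be a smooth function with critical values $0,2^{-1},2^{-2},\dots$. The distance from $x$ to this set is generated by $(x-c(p))\cos\alpha$, and so has the form (2.2). Its right difference quotients at 0 oscillate between $0$ and $1/3$. Thus directional derivatives, whose existence is left open in [1], can fail to exist even for smooth data.

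## 3. Approximation and Mean Value Properties of Critical Branches

A semialgebraic set has *complexity at most* $\beta\ge2$ if it is described by sign conditions on polynomials whose degrees sum to at most $\beta$. The complexity of a function is that of its graph. Rational maps will always have a common denominator with no real zeros. We use three standard facts, in which the number of variables is fixed.

**Fact 3.1** [15]. Quantifier elimination and cylindrical decomposition, applied to sets of total complexity $\beta$, produce at most $\beta^C$ sets of complexity at most $\beta^C$. In particular, after $\beta^C$ points are removed, the domain of a semialgebraic curve in $I^q$ of complexity $\beta$ consists of at most $\beta^C$ intervals on which the curve is $C^1$ with monotone coordinates. Each such arc has length at most $2q$.

**Fact 3.2** (Jackson). Consider a family of functions on a cube that is bounded in every $C^r$. Its members can be approximated within $\eta$ in $C^1$ by polynomials of degree $\eta^{-o(1)}$, uniformly as $\eta\to0$.

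**Fact 3.3** (interpolation). On a cube, $\|f\|_r\le C_r\|f\|_0^{1/2}\|f\|_{2r}^{1/2}$.

**Proposition 3.1.** A critical branch $u$ is uniformly within $\eta$ of a semialgebraic function of complexity $\eta^{-o(1)}$.

*Proof.* Let $\tilde D$ be a polynomial within $\eta$ of the generator, in value and gradient. We write $\beta$ for various quantities of size $\eta^{-o(1)}$. Let
$$E_x=\{p\in I^q\mid|\nabla_p\tilde D(x,p)|\le\eta\}.$$
For $t\in\tilde D(x,E_x)$, let $p(t)$ be the lexicographically least point of $E_x$ with value $t$. On each arc given by Fact 3.1,
$$1=\langle\nabla_p\tilde D,p'(t)\rangle\le\eta|p'(t)|.$$
Hence $\tilde D(x,E_x)$ is covered by $\beta$ intervals of length $2q\eta$. Its closed $\eta$-neighborhood $U_x$ contains $u(x)$ and has total length at most $\beta\eta$.

Take a cylindrical decomposition adapted to $U=\{(x,t)\mid t\in U_x\}$. Over each base cell, $U$ consists of finitely many bands $f_i\le t\le g_i$, with continuous boundaries and $g_i<f_{i+1}$. Since the cell is connected and $u$ is continuous, $u$ stays in one band. Let $\tilde u$ be the lower boundary of that band. Then $\tilde u$ has complexity $\beta$ and $|u-\tilde u|\le\beta\eta$. Replacing $\eta$ by $\eta^2$ completes the proof. ∎

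**Example 3.1.** The $C^1$ function $x^3\sin(1/x)$ passes from below $-\eta$ to above $\eta$ on the order of $\eta^{-1/3}$ times. By Proposition 3.1, it is not a critical branch.

**Proposition 3.2.** If $u$ is a critical branch with generator $D$, then
$$u(x')-u(x)\le\max\{\langle\nabla_xD(y,p),x'-x\rangle\mid y\in[x,x'],\ p\in A(y)\}. \tag{3.1}$$

*Proof.* Restricting to the segment, assume that $n=1$ and that its endpoints are $-1$ and $1$. Let $\Gamma$ be the maximum of $\partial_xD$ on the compact graph of $A(\cdot)$. In the preceding proof, let $p(x)$ be the lexicographically least point of $E_x$ with $|\tilde D(x,p)-\tilde u(x)|\le\eta$.

Along this curve, $|D-u|\le\beta\eta$ and $|\nabla_pD|\le2\eta$. By compactness, $\partial_x\tilde D\le\Gamma+o(1)$ along it as $\eta\to0$. On each of its $\beta$ arcs, over an interval $(x_0,x_1)$, integration gives
$$u(x_1)-u(x_0)\le(\Gamma+o(1))(x_1-x_0)+2q\eta+\beta\eta.$$
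Sum these inequalities and let $\eta\to0$. ∎

**Proposition 3.3.** In Theorem 2.1, (b) implies (c), with $q$ depending only on $s$.

*Proof.* A finite maximum of smooth functions $\zeta^j$ is generated by $\sum_j\theta_j(t)\zeta^j$, with $\theta_j$ as in Corollary 2.2. Negation preserves critical branches. It therefore suffices to consider $\psi(x)=\max_{\omega\in I}\chi(x,\omega)$, where $\chi$ has generator $D$.

Put $\hat D(x,t,p)=D(x,\sin t,p)$ for $|t|\le\pi$. Fix $x$, and let $t_0\in[-\pi/2,\pi/2]$ maximize $\chi(x,\sin t)$. Suppose that $\partial_t\hat D<0$ at $t_0$ for all $p\in A(x,\sin t_0)$. By compactness the same holds at nearby $t$, and then (3.1) contradicts maximality. The same argument excludes $\partial_t\hat D>0$ for all such $p$.

Hence there are $p,p'\in A(x,\sin t_0)$ for which some convex combination of these derivatives vanishes. It follows that
$$\hat D(x,t,p)\cos^2\alpha+\hat D(x,t,p')\sin^2\alpha$$
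has a critical point in $(t,\alpha,p,p')$ with value $\psi(x)$. ∎

The following result is proved in Appendix 1.

**Lemma 3.1.** Let $S\subset I^k$ have complexity at most $\beta$, and let $G$ be a rational map of degree at most $\beta$ with $G(S)\subset I^{k'}$. For every integer $r\ge0$ and every $\delta>0$, there are at most $(\beta(r+2))^C$ smooth maps $\phi:I^{2k}\to\mathbb R^k$, called *charts*, such that

(i) their images cover $S$ and lie within $\delta$ of $S$;

(ii) $\|\phi\|_j,\ \|G\circ\phi\|_j\le C_j$ for $j\le r$.

The constants do not depend on $S,G,\beta,r,\delta$.

## 4. The Reduction

The remaining implication follows from the existence of an exact penalty.

**Theorem 4.1.** Let $u$ be a critical branch on $I^n$. There is a smooth function $Z$ on a product of cubes, whose dimensions depend only on $n$ and $q$, such that $h(z)=\min_\omega\max_\tau Z(z,\omega,\tau)$ satisfies
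$$h\ge|u|,\qquad h(z)=0\ \text{ whenever }u(z)=0. \tag{4.1}$$

*Proof of Theorem 2.1, (c) ⇒ (a).* Scale so that $|\psi|\le1$, and apply Theorem 4.1 to $u(x,t)=\psi(x)-t$ on $I^{n+1}$. Then $t-h(x,t)\le\psi(x)$, with equality at $t=\psi(x)$. Hence
$$\psi(x)=\max_{t,\omega}\min_\tau\{t-Z(x,t,\omega,\tau)\}.\qquad∎$$

We first describe the ideas behind Theorem 4.1. The variable $\omega$ is a certificate that $u(z)=0$, and $\tau$ selects a test of it. Tests are needed at infinitely many scales. For $Z$ to be smooth, the functions introduced at fine scales must be very small, although the slope of $u$ need not be. We therefore compare $z$ with a fine approximate zero of $u$ through a chain of intermediate points. These points are scheduled so that only boundedly many are needed at any scale. A variable that is no longer needed exactly can then be reused.

For $l\in\mathbb Z$, let
$$R_l=2^{-4^l},\qquad R_\infty=0,$$
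so that $R_{l+1}=R_l^4$. A sequence $\beta_l\ge1$ is *moderate* if $\log\beta_l=o(4^l)$. Products, fixed powers, shifts and cumulative products $\prod_{j\le l}\beta_j$ of moderate sequences are moderate.

Fix positive integers $H,N,\kappa$. For each $l\ge0$, let $\mathcal F_l$ be a set of moderately many smooth functions on cubes, with
$$\|F\|_r\le C_rR_{l-\kappa}\qquad\text{for all }F\in\mathcal F_l\text{ and all }r. \tag{4.2}$$

**Definition 4.1.** A *plan* $\pi$ is a rooted tree of height at most $H$ with the following data. Each node $\nu$ has a variable $v_\nu\in I^N$, an integer *birth* $a_\nu\ge0$, and an *end* $e_\nu\ge a_\nu$ that is an integer or $\infty$. The vector $w_\nu$ consists of $z\in I^n$ and the variables along the path from the root to $\nu$. We require:

(T1) If $\mu$ is a child of $\nu$, then $a_\nu\le a_\mu$ and $e_\mu\le e_\nu$.

(T2) The nodes of each depth form a finite or infinite list $\nu_1,\nu_2,\dots$, with $e_{\nu_j}<e_{\nu_{j+1}}$ and $e_{\nu_j}<a_{\nu_{j+2}}$.

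(T3) Each node $\nu$ carries at most $N$ functions $F_\nu^i(w_\nu)$ from $\mathcal F_{a_\nu}$. For each child $\mu$ of $\nu$, some of the sums $\Theta=F_\nu^i+F_\mu^j$ are designated as the *tests* of $\mu$.

For an assignment $v=(v_\nu)$, the *residual* is
$$\rho_\pi(z,v)\triangleq\sup\big(\{0\}\cup\{\Theta(w_\mu)-R_{e_\mu+2}\mid\mu\text{ a node},\ \Theta\text{ a test of }\mu\}\big). \tag{4.3}$$

The next theorem removes the infinitely many variables. Its proof is in Appendix 2.

**Theorem 4.2.** For every nonempty set $\Pi$ of plans, there is a smooth $Z$ on a product of cubes, whose dimensions depend only on $n,H,N,\kappa$, such that $h=\min_\omega\max_\tau Z$ satisfies

(i) $h(z)\ge\inf_{\pi\in\Pi,\,v}\rho_\pi(z,v)$;

(ii) $h(z)=0$ if, for some $\pi\in\Pi$ and some $v$, all tests are nonpositive.

We now construct $\Pi$ for a given $u$. Extend its generator $D(z,p)$ to a smooth function with compact support. Scale $u$ and $D$ so that the gradient and Hessian of $D$ have norm at most 1. By Proposition 3.2, $u$ is then 1-Lipschitz. Put $\kappa=n+1$ and $H=2n+2$. Constants below do not depend on levels, plans or points.

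*Schedules.* A schedule is a tree of height at most $n+1$ whose vertices are integer intervals $J=[b(J),e(J)]$, possibly with $e(J)=\infty$. The root consists of all nonnegative integers. The leaves are exactly the vertices that are one-point intervals, and every other vertex is partitioned by its children. Thus every $\{l\}$, $l\ge0$, occurs as a leaf. Siblings are ordered from left to right.

*Nodes.* Each vertex $J$ gives a node, with birth $b(J)$ and end $e(J)$. Between a nonroot vertex $J$ and its parent we insert a *relay node* $J'$, with end $e(J)$. The birth of $J'$ is $b(J)$ if $J$ is a first child, and is the left endpoint of the preceding sibling otherwise.

Property (T1) is immediate. Intervals of equal depth are disjoint, and no node is born before the left endpoint of the preceding interval of that depth. This gives (T2). Set
$$K_\nu=1/R_{a_\nu-1},\qquad W_\nu=R_{a_\nu-\kappa}. \tag{4.4}$$

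*States.* If $J$ has depth $d$ in the schedule, a state of $J$ or of $J'$ is a vector
$$y=(z;\mathbf p_0^-,\mathbf p_0^+,\dots,\mathbf p_d^-,\mathbf p_d^+),$$
in which each $\mathbf p$ is an $n$-tuple of points of $\mathbb R^q$. We assign one of these tuples to each edge:

- the edge $J'\to J$ receives $\mathbf p_d^-$;
- the edge into $J'$ receives $\mathbf p_{d-1}^-$ if $J$ is a first child, and $\mathbf p_{d-1}^+$ otherwise.

Let $\lambda\in\{1,2,3\}$. A state in the unit cube is *$\lambda$-admissible* for a nonroot node born at level $l$ if
$$|D(z,p)|\le\lambda R_l \tag{4.5}$$
for all $p$ in the tuples assigned to the edges at that node.

At a leaf $\{l\}$ we require three more conditions. The first is
$$|u(z)|\le\lambda R_{l+2}. \tag{4.6}$$
The other two must hold for each edge $\nu\to\mu$ on the path from the root, with assigned tuple $(p_1,\dots,p_n)$:
$$|\nabla_pD(z,p_i)|\le\lambda R_{a_\mu},\qquad i=1,\dots,n, \tag{4.7}$$
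$$|\langle\nabla_zD(z,p),\xi\rangle|\le nK_\nu\max_i|\langle\nabla_zD(z,p_i),\xi\rangle|+3\lambda W_\mu|\xi|. \tag{4.8}$$
Here (4.8) is required for all $\xi\in\mathbb R^n$ and all $p\in I^q$ with $|D(z,p)|\le R_l/\lambda$ and $|\nabla_pD(z,p)|\le R_l/\lambda$.

*Charts.* In the conditions for $\lambda=2$, replace $D$ and $u$ by the approximations of Fact 3.2 and Proposition 3.1, with error $\eta=R_{l+2}/(2n+2)$. We have $\eta\le R_l/6$ and $(1+nK_\nu)\eta\le W_\mu$. Hence the resulting semialgebraic set contains all 1-admissible states and contains only 3-admissible states. Its complexity is moderate.

At level $l$ there are only polynomially many different sets of conditions. For each, fix charts by Lemma 3.1, with $G=0$, $r=l$ and $\delta=R_{l+2}$. There are moderately many charts at each level. The family of all charts is bounded in every $C^r$, since only finitely many belong to levels below $r$.

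*Tests.* A plan in $\Pi$ consists of a schedule and a choice of one such chart $\phi_\nu$ for each nonroot node. Put $y_\nu=\phi_\nu(v_\nu)$, padding with unused variables to reach a common $N$. The root state consists of the actual point $z$ and two tuples read from the root variable.

Write $z_\nu$ and $p_{\nu,i}$ for the point and the assigned tuple read from $y_\nu$. The tests on an edge $\nu\to\mu$ are
$$\pm W_\mu(y_\nu-y_\mu)_j\qquad\text{for each coordinate $j$ of }y_\nu, \tag{4.9}$$
$$\pm K_\nu\{D(z_\nu,p_{\nu,i})-D(z_\mu,p_{\mu,i})\},\qquad i=1,\dots,n. \tag{4.10}$$

We check (4.2) and (T3). Assign all of (4.9) to $\mu$, with the zero function at $\nu$. Its $C^r$ norm is at most $C_rW_\mu$. Assign each term of (4.10) to the node whose state it involves. On a chart of level $l$, the relevant value of $D$ is at most $4R_l$ in modulus, by (4.5). Fact 3.3 then bounds its $C^r$ norm by $C_rR_l^{1/2}=C_rR_{l-1}^2$, while its multiplier is at most $1/R_{l-1}$. The finitely many root functions only affect the constants. There are moderately many functions at each level, as required.

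**Proposition 4.1.** There is a constant $C$ such that $|u(z)|\le C\rho_\pi(z,v)$ for all $\pi\in\Pi$, $z$ and $v$.

*Proof.* Let $\rho>\rho_\pi(z,v)$. Since $u$ is bounded, we may assume that $\rho$ is small. Choose $l$ with $R_{l+2}<\rho\le R_{l+1}$, and consider the path to the leaf $\{l\}$. Its nodes have ends at least $l$, so its tests have modulus at most $2\rho$. Its nodes have births at most $l$, so $W_\nu\ge R_{l-1}$ and $K_\nu\le1/R_{l-1}$.

Let $y^*$ be a 3-admissible leaf state within $R_{l+2}$ of the actual leaf state. By (4.9), every state on the path is within
$$\Delta=C\rho/R_{l-1}$$
of the corresponding coordinates of $y^*$. Moreover,
$$K_\nu\Delta^2\le C\rho\,R_{l+1}/R_{l-1}^3\le C\rho.$$

Expand (4.10) about $(z^*,p_i^*)$. By (4.7), the linear term in $p$ is at most $3K_\nu R_{a_\mu}|p_{\nu,i}-p_{\mu,i}|$. Since $K_\nu R_{a_\mu}\le R_{a_\mu-1}^3\le W_\mu$, this is at most $C\rho$ by (4.9). Therefore
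$$K_\nu|\langle\nabla_zD(z^*,p_i^*),z_\nu-z_\mu\rangle|\le C\rho.$$
Apply (4.8) with $\xi=z_\nu-z_\mu$, use (4.9), and sum over the path. We obtain
$$|\langle\nabla_zD(z^*,p),z-z^*\rangle|\le C\rho \tag{4.11}$$
for all $p\in I^q$ with $|D(z^*,p)|\le R_l/3$ and $|\nabla_pD(z^*,p)|\le R_l/3$.

If $z'\in[z^*,z]$ and $p\in A(z')$, then
$$|D(z^*,p)|\le3R_{l+2}+2\Delta,\qquad|\nabla_pD(z^*,p)|\le\Delta.$$
Both are at most $R_l/3$ for large $l$, because $\Delta\le CR_l^{15/4}$. Proposition 3.2, applied in both directions, now gives
$$|u(z)|\le3R_{l+2}+C\rho+\Delta^2\le C\rho.\qquad∎$$

It remains to show that every zero of $u$ passes the tests of some plan. Fix $z$ with $u(z)=0$. For $0\le l\le\infty$, define
$$A_l=\{p\in I^q\mid|D(z,p)|\le R_l,\ |\nabla_pD(z,p)|\le R_l\},$$
$$Q_l(\xi)=\max_{p\in A_l}|\langle\nabla_zD(z,p),\xi\rangle|.$$
The compact sets $A_l$ decrease to $A(z)\ne\emptyset$. The seminorms $Q_l\le|\cdot|$ therefore decrease to $Q_\infty$, uniformly on the unit ball.

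Among the vectors $\nabla_zD(z,p)$, $p\in A_l$, choose a basis of their span with maximal volume. By Cramer's rule, every other such vector has coefficients of modulus at most 1. Padding with points of $A_l$, we obtain a tuple $\mathbf p(l)\in A_l^n$ with
$$Q_l(\xi)\le n\max_i|\langle\nabla_zD(z,p_i(l)),\xi\rangle|. \tag{4.12}$$

For $1\le d\le n+1$, let
$$\varepsilon_d(l)=\min_{\dim V=n-d+1}\ \max_{\xi\in V,\,|\xi|\le1}Q_l(\xi).$$
These numbers decrease to $\varepsilon_d(\infty)$ as $l\to\infty$, and $\varepsilon_{n+1}=0$.

**Lemma 4.1.** Let $l\le e$, $0\le d\le n$ and $0<\gamma\le1$. If $d\ge1$, assume that $\varepsilon_d(e)\ge\gamma$. Then
$$Q_l(\xi)\le\gamma^{-1}\{Q_e(\xi)+3\varepsilon_{d+1}(l)|\xi|\}.$$

*Proof.* Let $\varepsilon=\varepsilon_{d+1}(l)$, and let $V$ be a subspace attaining it. For a unit vector $w\perp V$, the space $V+\mathbb Rw$ has dimension $n-d+1$, and $Q_e\le\varepsilon+Q_e(w)$ on its unit ball. Hence $\gamma|w|\le Q_e(w)+\varepsilon|w|$ for all $w\perp V$.

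Let $w$ be the component of $\xi$ orthogonal to $V$. Then $Q_e(w)\le Q_e(\xi)+\varepsilon|\xi|$ and $Q_l(\xi)\le|w|+\varepsilon|\xi|$. The three inequalities give the result. ∎

The schedule is built by applying the following procedure to $[0,\infty]$, and then recursively to every child with more than one point.

**Algorithm 1: Subdivision of an Interval.**

*Data:* An interval $[b,e]$ of depth $d$.

*Step 0.* Set $b'=b$.

*Step 1.* Let $e'$ be the largest index in $[b',e]$, with $\infty$ allowed, such that $\varepsilon_{d+1}(e')\ge R_{b'-\kappa+d+1}$. If there is none, set $e'=b'$.

*Step 2.* Make $[b',e']$ the next child. Stop if $e'=e$. Otherwise set $b'=e'+1$ and go to Step 1.

An infinite interval may have infinitely many children. Every interval $[b,e]$ of depth $d\ge1$ with more than one point satisfies
$$\varepsilon_d(e)\ge R_{b-\kappa+d}. \tag{4.13}$$
This forces $d\le n$, so the result is a schedule.

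**Proposition 4.2.** If $u(z)=0$, then all tests vanish for some $\pi\in\Pi$ and some $v$.

*Proof.* Use the schedule just constructed. If $J_0,\dots,J_d=J$ is the path to $J$, give both $J$ and $J'$ the state with point $z$ and tuples
$$\mathbf p_i^-=\mathbf p(b(J_i)),\qquad\mathbf p_i^+=\mathbf p(e(J_i)).$$
These states make (4.9) and (4.10) vanish. It suffices to show that they are 1-admissible, since each then lies in the image of a chart.

The tuple assigned to an edge $\nu\to\mu$ is $\mathbf p(l')$ for some $l'\ge a_\mu\ge a_\nu$. This gives (4.5) and (4.7), and (4.6) is trivial.

Consider (4.8) on the path to $\{l\}$. If the assigned tuple has superscript $-$, then $l'\le l$. Hence $Q_l\le Q_{l'}$, and (4.12) suffices.

Otherwise $\nu$ is an interval $[b,e]$ of some depth $d\le n$, the tuple is $\mathbf p(e)$, and $\mu$ is the relay of a child other than the first. The preceding sibling begins at $c=a_\mu\ge b$ and ends before $l$. By Step 1,
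$$\varepsilon_{d+1}(l)<R_{c-\kappa+d+1}.$$
Apply Lemma 4.1 with $\gamma=R_{b-\kappa+d}$, as (4.13) permits. Since $d\le\kappa-1$, we have $\gamma^{-1}\le K_\nu$. Also
$$\gamma^{-1}\varepsilon_{d+1}(l)\le R_{c-\kappa+d}^3\le W_\mu.$$
Together with (4.12), this is (4.8). ∎

*Proof of Theorem 4.1.* Apply Theorem 4.2 to $\Pi$, and multiply $Z$ by the constant of Proposition 4.1. Propositions 4.1 and 4.2 give (4.1). ∎

## 5. The Finitely Differentiable Case

When only finitely many derivatives are required, (1.3) can be repaired by a construction of Kaufman's type [13].

**Proposition 5.1.** Let $1\le r<\infty$ and $m>rn$. Every Lipschitz function on $I^n$ has the form (2.2) with $\zeta\in C^r$ and $k=n$. In particular, $P_g$ reduces to $P$ for $C^r$ data on boxes.

*Proof.* Extend $\psi$ to $\mathbb R^n$ with Lipschitz constant $L$. For a large integer $B$, the interior of $I^m$ contains $B^n$ disjoint closed subcubes of a common ratio $\theta$ with $B\theta^r>1$. Iterate this construction, and match its cubes, indexed by words $w$, with those of the $B$-adic subdivision of $I^n$.

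Let $x_w$ be the center of the cube $w$ in $I^n$, and put
$$X_w=\big(x_w,\ \psi(x_w)-2L\sqrt n\,B^{1-|w|}\big).$$
The segment joining $X_w$ to its parent $X_{w^-}$ lies below the graph of $\psi$. Choose self-similar smooth cutoffs $0\le f_w\le1$ on $I^m$, equal to 1 on the cube $w$, with siblings having disjoint supports inside their parent cube. Set
$$(a,b)(\omega)=X_\emptyset+\sum_{w\ne\emptyset}f_w(\omega)(X_w-X_{w^-}).$$
The terms of generation $j$ have total $C^r$ norm $O((B\theta^r)^{-j})$, so this map is $C^r$. Its image consists of points of those segments and of the whole graph over $I^n$. Now take $\zeta=b(\omega)+L\langle\tau,x-a(\omega)\rangle$. ∎

Example 3.1 shows that Proposition 5.1 fails for $r=\infty$.

## 6. Conclusion

For smooth data on boxes, neither multiple specifications nor further stages of manufacture and tuning enlarge the class of max-min constraint functions. That class consists exactly of the critical branches. The reduction raises the dimensions of $\Omega$ and $T$, need not preserve convexity or analyticity, and uses global information about $\psi$. It therefore does not replace algorithms designed for $P_g$. We have not determined the smallest possible dimensions.

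## Appendix 1: Proof of Lemma 3.1

Theorem 1 of [12] states the following. A semialgebraic subset of a unit cube, of dimension $\mu$ and complexity $\beta$, is covered by $\mathrm{poly}(\beta)\,r^\mu$ maps from $(0,1)^\mu$ into the set, whose derivatives $\partial^\alpha$ are bounded by $\alpha!$ for $|\alpha|\le r$. The polynomial depends only on the ambient dimension.

Apply this with order $r+1$ to the graph of $G|_S$. Rescale, add unused variables, and extend to the closed cube. We obtain $C^r$ maps $\phi_0:I^k\to\bar S$ that cover $S$ and satisfy (ii).

Let $\tilde\phi$ be a polynomial map within $\delta'$ of $\phi_0$ in $C^r$, and put $\phi(\sigma,\sigma')=\tilde\phi(\sigma)+\delta'\sigma'$ for $\sigma,\sigma'\in I^k$. The image of $\phi$ contains that of $\phi_0$. As $\delta'\to0$, we have $\phi\to\phi_0$ and $G\circ\phi\to G\circ\phi_0$ in $C^r$. A small $\delta'$ gives the lemma. ∎

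## Appendix 2: Proof of Theorem 4.2

We need two lemmas. The first allows a variable that is constrained only approximately to carry the value of another variable.

**Lemma A.2.1.** Let $S\subset\mathbb R^k\times I^N$ have complexity at most $\beta$, and let $0<\delta\le1$. There is a nonempty set $\mathcal G$ of at most $\beta^C$ rational maps $g:\mathbb R^{k+N}\to I^N$ such that

(i) their degrees are at most $\beta^C$, and their first and second derivatives are bounded by $\beta^C\delta^{-2}$;

(ii) for every $w$ in the projection of $S$ to $\mathbb R^k$ and every $v'\in I^N$, there are $g\in\mathcal G$ and $v\in I^N$ with $g(w,v)=v'$ and $\operatorname{dist}((w,v),S)\le C\delta$.

The constant depends only on $k$ and $N$.

*Proof.* Assume $S\ne\emptyset$, and first let $N=1$. Let $S'$ be the closed $\delta$-neighborhood of $S$ in $\mathbb R^k\times I$, in the maximum norm. By Fact 3.1, some nonzero polynomial $f$ of degree $d\le\beta^C$ vanishes on the boundary of $S'$ in $\mathbb R^{k+1}$. Put $\epsilon=\delta/(4d^2)$ and
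$$g_0=f^2/|U|^2,\qquad U=(\epsilon^{|\alpha|}\partial^\alpha f)_\alpha.$$
The vector $U$ never vanishes, and $|\partial^\alpha U|\le\epsilon^{-|\alpha|}|U|$. Thus $0\le g_0\le1$, and the first and second derivatives of $g_0$ are $O(\epsilon^{-2})$.

Fix an $\epsilon$-net $\Xi$ of $[0,\delta]^k$ for the $\ell^1$ norm, with at most $\beta^C$ points. Given $(w,v_0)\in S$, choose an interval $I_0\subset I$ of length $\delta$ containing $v_0$. The cube $(w+[0,\delta]^k)\times I_0$ lies in $S'$.

Let $M_0$ be the maximum of $|f|$ on this cube. Markov's inequality gives $\epsilon^{|\alpha|}|\partial^\alpha f|\le2^{-|\alpha|}M_0$ there. Hence $|f(w+\xi,v_1)|\ge M_0/2$ for some $\xi\in\Xi$ and $v_1\in I_0$, and
$$g_0(w+\xi,v_1)\ge c\triangleq\tfrac14(3/4)^{k+1}.$$
Increase $v$ from $v_1$ until $(w+\xi,v)$ reaches the boundary of $S'$, where $g_0=0$. On the way, $g_0$ takes every value in $[0,c]$, and $(w,v)$ stays within $C\delta$ of $S$.

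A Chebyshev polynomial $\mathcal T$, of degree depending only on $k$, maps $[0,c]$ onto $I$ and $I$ into $I$. Take $\mathcal G$ to consist of the maps $\mathcal T(g_0(w+\xi,v))$, $\xi\in\Xi$.

For $N>1$, apply induction to the projection of $S$ that omits the last coordinate. Then apply the scalar case to a $C\delta$-neighborhood of $S$ in $\mathbb R^{k+N-1}\times I$, and form all pairs of the resulting maps. ∎

Call a family of continuous functions on a cube *thin* if it can be covered by $\eta^{-o(1)}$ balls of radius $\eta$ in the uniform norm. The second lemma replaces choices from thin families by continuous variables.

**Lemma A.2.2.** Let $\mathcal Z$ be a thin family of smooth functions $Z(y,\sigma)$, bounded in every $C^r$. Let $\mathcal H$ be a nonempty thin family, each member of which is the supremum of $\max_\sigma Z(y,\sigma)$ over a nonempty subfamily of $\mathcal Z$. Then, for some smooth $\Psi$,
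$$\inf_{h\in\mathcal H}h(y)=\min_{s\in I}\ \max_{t\in I,\,\sigma}\Psi(y,s,t,\sigma).$$

*Proof.* Call a map on a compact subset of $I$ *flat* if it is Hölder continuous with every positive exponent.

We first show that the uniform closure of a thin family is the image of a flat map. Choose $R_l$-nets $E_l$ of moderate size, and put $q_l=2\#E_l$. Consider the sequences $x_l\in E_l$ with $\|x_l-x_{l+1}\|_0\le2R_l$. Their limits fill the closure. Encode such a sequence by
$$\sum_l i_l/(q_0\cdots q_l),$$
where $i_l\in\{0,\dots,\#E_l-1\}$ is the index of $x_l$. If two sequences first differ at $l$, their codes differ by at least $(2q_0\cdots q_l)^{-1}$, and their limits by $O(R_{l-1})$. The codes form a compact subset of $[0,1/2]$, and the map from codes to limits is flat. Adjoin $\pm1$ as isolated points.

We thus have flat parametrizations $s\mapsto h_s$ of $\bar{\mathcal H}$ and $t\mapsto Z_t$ of $\bar{\mathcal Z}$. By Fact 3.3, the members of $\bar{\mathcal Z}$ are smooth and bounded in every $C^r$. Put
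$$\Psi_0(s,t)=Z_t-\max_{y,\sigma}\,(Z_t(y,\sigma)-h_s(y))_+.$$
Then $\max_{t,\sigma}\Psi_0(s,t)=h_s$. Indeed, "$\le$" is clear. For $h_s\in\mathcal H$, the subtracted constant vanishes on the subfamily that defines $h_s$. Equality passes to the closure by continuity.

The map $\Psi_0$ is flat in the uniform norm, and hence in every $C^r$ by Fact 3.3. Fix a smooth $\theta:[0,1]\to[0,1]$ equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. Across each gap $(t_0,t_1)$ of the parameter set, interpolate between the endpoint functions with weight $\theta((t-t_0)/(t_1-t_0))$.

Derivatives involving $t$ vanish on the outer thirds of the gap and are $O((t_1-t_0)^j)$ for every $j$. The extension $\Psi_1(s)$ is therefore smooth in $(y,t,\sigma)$, with bounds uniform in $s$. Convex interpolation does not change the maximum.

The map $s\mapsto\Psi_1(s)$ is again flat in the uniform norm, and hence in every $C^r$. Interpolate across each gap $(s_0,s_1)$ in the same way, and add
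$$\|\Psi_1(s_0)-\Psi_1(s_1)\|_0\ \hat\theta\big((s-s_0)/(s_1-s_0)\big).$$
Here $\hat\theta\ge0$ is smooth, has compact support in $(0,1)$, and equals 1 on $[1/3,2/3]$. The resulting $\Psi$ is smooth. For $s$ in a gap, it dominates one of the two endpoint functions, so the gaps do not lower the minimum. ∎

*Proof of Theorem 4.2.*

**Step 1: Decoders.** For each node of a plan, define recursively
$$V_\nu(w_\nu)=\max\Big\{0,\ \max_{\Theta\text{ test of }\nu}\Theta(w_\nu),\ \sup_{\mu\text{ child of }\nu}\ \min_{v\in I^N}V_\mu(w_\nu,v)\Big\}.$$
By (4.2), these functions have a common Lipschitz constant. For a node of depth $i$, put $\delta_\nu=\Lambda^{i-H-1}R_{e_\nu+2}$, where the constant $\Lambda\ge1$ is specified below.

Suppose that $e_\nu<\infty$. The subtree of $\nu$ has at most $(H+1)(e_\nu+1)$ nodes. Approximate its tests within $\delta_\nu$ by polynomials, and eliminate the variables one depth at a time. This gives a semialgebraic set $S_\nu$, of complexity moderate in $e_\nu$, with
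$$\{V_\nu\le\delta_\nu\}\subset S_\nu\subset\{V_\nu\le3\delta_\nu\}.$$
Let $\mathcal G_\nu$ be given by Lemma A.2.1 for $S_\nu$ and $\delta_\nu$. We make these choices depend only on the depth of $\nu$ and the data of its subtree.

For a $\Lambda$ depending only on the dimensions and the common Lipschitz constant, we obtain:

(∗) If $\min_vV_\nu(w,v)\le\delta_\nu$, then for every $v'\in I^N$ there are $g\in\mathcal G_\nu$ and $v\in I^N$ with $g(w,v)=v'$ and $V_\nu(w,v)\le\Lambda\delta_\nu$.

**Step 2: Reuse of variables.** Let $M=\kappa+6$. A *coded plan* is a plan in $\Pi$ together with a choice of $g_\nu\in\mathcal G_\nu$ for every node with finite end. Let $\omega=(\omega_{i,j})$, where $\omega_{i,j}\in I^N$, $0\le i\le H$ and $1\le j\le M$. For the list of nodes of depth $i$, set
$$v_{\nu_j}=\omega_{i,j}\quad(j\le M),\qquad v_{\nu_{j+M}}=g_{\nu_j}(w_{\nu_j}). \tag{A.2.1}$$
This expresses each $w_\nu$ as a rational map $G_\nu(y)$ of $y=(z,\omega)$, which sends the unit cube into the unit cube. Let $h_\pi(y)$ be the residual of this assignment.

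Suppose that some assignment makes all tests of $\pi$ nonpositive at $z$. We claim that $h_\pi(z,\omega)=0$ for some coding and some $\omega$. Since $\Lambda\delta_\nu\le R_{e_\nu+2}$, it suffices to arrange that $V_\nu\le\Lambda\delta_\nu$ at every node. We do so one depth at a time.

At the root, the minimum of $V_\nu$ is 0. Suppose that the smaller depths have been fixed. For a child $\mu$ of $\nu$, (T1) gives
$$\min_vV_\mu(w_\nu,v)\le\Lambda\delta_\nu\le\delta_\mu.$$
Consider a chain $\nu_j,\nu_{j+M},\dots$ at the current depth. On any finite initial part, choose a minimizer at the last node and work backwards using (∗). The sets $\mathcal G_\nu$ are finite and the variables range over compact sets, so a diagonal argument gives a solution on the whole chain. This proves the claim.

**Step 3: Counting.** The *$l$-history* of a coded plan records the following for each node $\nu$ born by level $l$:

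- its depth, position in its list, parent, birth, functions and tests;
- the number $\min\{e_\nu,l+1\}$, and the decoder $g_\nu$ if $e_\nu\le l$;
- the indices $i$ for which $F_\nu^i$ occurs in a test of a child born after $l$.

By (T2), each depth has at most $l+2$ nodes born by level $l$, at most two with a given birth, and at most one with a given end. The number of $l$-histories is therefore at most $(l+2)^{C(l+2)}\prod_{j\le l}\beta_j$ for a moderate sequence $\beta_j$. This is moderate.

The $l$-history determines $G_\nu$ whenever $a_\nu\le l$. It also determines $h_\pi$ within $CR_{l-\kappa}$, because the omitted functions and tolerances in (4.3) have at most that size. Hence the family $\mathcal H$ of all $h_\pi$ is thin.

Next we bound $G_\nu$ for $a_\nu\le l$. By (T2), $e_{\nu_j}\le a_{\nu_{j+M}}-M+1$. Degrees multiply under composition and add under concatenation. Thus the maximal degree satisfies $d_l\le\beta_ld_{l-1}$ for a moderate $\beta_l$, and is moderate.

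The first and second derivatives of a decoder with end $e$ are at most $CR_{e+3}^{-1}$. Let $B_l\ge1$ be the least common bound for the first and second derivatives of the maps $G_\nu$ with $a_\nu\le l$, and put $B_{-1}=1$. The chain rule gives
$$B_l\le CR_{l-M+4}^{-1}B_{l-1}^2.$$
Hence $\log_2B_l\le C2^l+2\cdot4^{l-M+4}$, so that $B_l\le CR_{l-M+5}^{-1}$. By the choice of $M$,
$$B_l^2R_{l-\kappa}\le CR_{l-\kappa-1}^2. \tag{A.2.2}$$

**Step 4: Smooth envelopes.** Consider $f=F_\nu^i\circ G_\nu$ with $a_\nu=l$. By Step 3, there are moderately many such pairs $(F_\nu^i,G_\nu)$. Extend $F_\nu^i$ to the whole space, preserving (4.2) up to constants [16, Chapter VI].

The Hessian of $f$ has norm at most $2\alpha_l$, where $\alpha_l=CB_l^2R_{l-\kappa}$. Apply Lemma 3.1, with $r=l$, to the unit cube and the rational map $(G_\nu,G_\nu'/B_l)$. For each of the moderately many charts, put
$$Y(y,\sigma)=f(\phi(\sigma))+\langle\nabla f(\phi(\sigma)),y-\phi(\sigma)\rangle-\alpha_l|y-\phi(\sigma)|^2.$$
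Then $Y(y,\sigma)\le f(y)$, with equality when $\phi(\sigma)=y$. Thus $f$ is exactly the maximum of these functions over the charts and over $\sigma$.

The function $Y$ involves $G_\nu$ only through $G_\nu\circ\phi$ and $G_\nu'\circ\phi$. Lemma 3.1 and (A.2.2) therefore give
$$\|Y\|_r\le C_rR_{l-\kappa-1}^2\qquad(r\le l).$$
Since each level contributes moderately many functions, the family of all $Y$ is thin and bounded in every $C^r$. The same is then true of
$$\mathcal Z=\{0\}\cup\{Y(y,\sigma)+Y'(y,\sigma')-R_{e+2}\mid Y,Y'\text{ as above},\ 0\le e\le\infty\}.$$

By (4.3), each $h_\pi$ is the supremum of $\max_{\sigma,\sigma'}Z$ over a subfamily of $\mathcal Z$. Lemma A.2.2 shows that
$$h(z)=\min_\omega\ \inf_{\text{coded plans}}h_\pi(z,\omega)$$
is the min-max of a smooth function over cubes of the asserted dimensions. Property (i) holds because each $h_\pi(z,\omega)$ is a residual. Property (ii) follows from Step 2. ∎
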